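\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dev}{\mathrm{dev}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Path Features for Learning Random Networks\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that random ReLU networks of constant depth can be learned to error
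$\epsilon$ in time polynomial in both the network size and $1/\epsilon$, under
every distribution on inputs of polynomial bit length. Labels are noiseless and
are read to polynomially many bits. Networks with one hidden layer may have any
width, and deeper ones need width logarithmic in $1/\epsilon$. In this model the
result answers a question of Daniely, Srebro and Vardi that was open even for
two hidden neurons. We unfold the network into discrete features indexed by
paths, recover their linear dependencies from the labels, and predict with a
semidefinite program that never identifies a neuron. We also give an
approximation scheme whose running time is independent of depth and width.
\end{abstract}

\section{Introduction}
Learning small ReLU networks is hard in the worst case under cryptographic
assumptions~\cite{DV21}. Efficient algorithms therefore tend to assume Gaussian
inputs, together with few neurons, non-degenerate weights or positive output
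weights~\cite{CKM21,ATV21,DDWZ26}. Daniely, Srebro and Vardi~\cite{DSV23a}
instead let the input distribution be arbitrary and drew the weights at random.
They learn sufficiently wide networks of constant depth and size $n$ to error
$\epsilon$ in time $n^{\poly(1/\epsilon)}$, where the polynomial depends on the
depth. To our knowledge this is the best distribution-free bound for random ReLU
networks. Their central open question is whether time $\poly(n,1/\epsilon)$
suffices. They note that it is open already for one hidden layer with two
neurons, and that by~\cite{YS19} kernel methods cannot achieve it.

We give such an algorithm for ReLU networks with finite-precision inputs and
noiseless labels. It is an online algorithm with a polynomial mistake bound, and
the bound needs only a Diophantine condition on the weights. This condition
holds with high probability after an exponentially small random perturbation of
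any network. For one hidden layer, the inputs may even be chosen by an adversary
who knows the weights.

Our construction resembles the random feature scheme of Daniely, Frostig, Gupta and
Singer~\cite{DFGS17}. They unfold a compositional kernel into products of simple
factors indexed by paths in its skeleton. When the factors are bounded by one,
the features do not grow with depth. The features are also discrete, so
repetitions can be recognized exactly and merged. Both properties also hold for a
finite network, whose expansion over paths is well known~\cite{CHMBL15}. Its
path features are small integers. The learner cannot evaluate them, but it can
de-duplicate them in a strong sense: it can tell from the labels when the
feature vector of one example is a linear combination of those of others. By
splicing paths, we turn this information into a vector of which every hidden
neuron is an unknown linear function. We then show that such a vector suffices
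for learning.

Several of our tools come from elsewhere. Lattice reduction was used for
noiseless regression and single neurons in~\cite{AHSS17,GKZ21,SZB21}, with
random inputs. A semidefinite relaxation of the ReLU was used in~\cite{RSL18} to
verify networks whose weights are known. Our relaxation is built from samples,
as in~\cite{CP17}, and is a form of theta body~\cite{GPT10}. Learning its
objective from mistakes follows the structured perceptron~\cite{Collins02}, with
the ellipsoid updates of~\cite{MT94}. The hardness results for random and
smoothed weights in~\cite{DV20,DSV23b} concern networks with a nonlinearity at
the output neuron, whereas our output is linear.

Sec.~\ref{sec:paths} introduces path features and shows what the labels reveal
about them. Sec.~\ref{sec:hints} shows how to learn from a linear mixture of the
neurons, and Sec.~\ref{sec:main} combines the two. In Sec.~\ref{sec:deep} we
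carry an observation of~\cite{DFGS17} to finite width, namely that a ReLU
feature has one factor on average at any depth. This gives running time
$(d+1)^{O(1/\epsilon^2)}$ in dimension $d$, for all depths and widths. It
answers the further questions of~\cite{DSV23a} on narrow networks, on the
exponent $1/\epsilon^2$ and, for ReLU, on unbounded depth.

The polynomial-time algorithm has limitations. It reads the labels to higher
precision than the inputs, so it covers neither noisy labels nor continuous
input distributions. It is specific to ReLU. With $L\ge2$ hidden layers it needs
widths of order $\log(L/\epsilon)$. The slower algorithm of Sec.~\ref{sec:deep}
needs neither discrete inputs nor a lower bound on the width.

\section{Background and notation}
We write $\|\cdot\|$ for the Euclidean norm, and logarithms are in base two. A
{\em network} with $L$ hidden layers and widths $n_0=d,n_1,\ldots,n_L$ computes
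\[
a^0=x,\qquad z^l=W^la^{l-1},\qquad a^l=\max(z^l,0),\qquad f(x)=W^{L+1}a^L\in\reals\,.
\]
For a hidden neuron $u$ we write $z_u(x)$ and $a_u(x)$ for its pre-activation
and activation. We let $N=dn_1\cdots n_L$, which is polynomial in the size of
the network when $L$ is constant. In a {\em random network} the weights are
independent centered Gaussians, with variance $1/d$ in $W^1$ and $2/n_{l-1}$ in
$W^l$ for $l\ge2$. This is Xavier initialization for the normalized activation
$\sqrt2\max(t,0)$, and it gives $\E f(x)^2=\|x\|^2/d$.

Let $\cx_b=\{x\in\ints^d:\|x\|_\infty\le2^b\}$. A {\em $p$-bit label} of $x$ is
a multiple $y$ of $2^{-p}$ with $|y-f(x)|\le2^{-p}$. In each round an online
learner receives $x$, predicts $\hat y$, and then receives $y$. The round is an
{\em $\eta$-mistake} if $|\hat y-y|>\eta$. Throughout, $\eta,\epsilon\in(0,1)$
are rational, and the learner knows the architecture and the numerical
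parameters in each statement. Running time counts bit operations, except in
Sec.~\ref{sec:deep}. We use two classical results.

\begin{theorem}[Lattice reduction~\cite{LLL82}]\label{thm:lll}
Given $r$ linearly independent integer vectors, one can find in polynomial time
a nonzero vector in their lattice that is at most $2^{(r-1)/2}$ times as long as
the shortest one.
\end{theorem}

\begin{theorem}[Ellipsoid method~\cite{GLS88}]\label{thm:ell}
\begin{enumerate}
\item Suppose that a compact convex set has a polynomial-time separation
procedure, and that we are given a rational ball inside it and another
containing it. For a rational linear objective, one can find in polynomial time
a rational point of the set whose value is within $1$ of the maximum.
\item Given $m$ and $R\ge2$, there is a procedure that proposes points
$c_1,c_2,\ldots\in\rats^m$ of bit length $\poly(m,\log R)$, in polynomial time
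each, and receives a nonzero rational vector $g_t$ after proposing $c_t$. If a
ball of radius $1/R$, whose center has norm at most $R$, lies in all the
halfspaces $\{c:\inner{c-c_t,g_t}\ge0\}$, then at most $\poly(m,\log R)$ vectors
are received.
\end{enumerate}
\end{theorem}

\section{Path features}\label{sec:paths}
A {\em path to layer $l$} is a sequence
$Q=(Q_0,\ldots,Q_l)\in[n_0]\times\cdots\times[n_l]$. Its {\em feature} and its
{\em weight} are
\[
\phi_Q(x)=x_{Q_0}\prod_{i=1}^l\mathbf 1\big[z^i_{Q_i}(x)>0\big],\qquad
\omega_Q=\prod_{i=1}^lW^i_{Q_i,Q_{i-1}}\,.
\]
By induction on the layer, every hidden neuron satisfies
\begin{equation}\label{eq:neuron}
a_u(x)=\sum_{Q\text{ ending at }u}\omega_Q\,\phi_Q(x)\,.
\end{equation}
There are $N$ {\em full} paths, namely paths to layer $L$. Let $\phi(x)$ be the
vector of their features, and let $\theta_P=W^{L+1}_{P_L}\omega_P$. Then
\[
f(x)=\inner{\theta,\phi(x)}\,.
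\]
For $x\in\cx_b$, the entries of $\phi(x)$ are integers of magnitude at most
$2^b$, whatever the depth. We call $x$ {\em live} if $\phi(x)\ne0$.
Equivalently, every hidden layer has an active neuron.

We say that a network is {\em $K$-generic} if its weights have magnitude at most
$2^K$ and
\[
|\inner{\theta,c}|\ge(2\|c\|_\infty)^{-K}\qquad\text{for every nonzero }c\in\ints^N.
\]

\begin{lemma}\label{lem:generic}
Let $\rho\ge1$. Suppose that the weights are independent, and that each weight
$w$ has density at most $\rho$ and $\E|w|\le\rho$. With probability at least
$1-\delta$, the network is $K$-generic for $K=O(L(N+\log(L\rho/\delta)))$.
\end{lemma}
\begin{proof}
Fix $c\ne0$ and a full path $P$ with $c_P\ne0$. Let $w_1,\ldots,w_{L+1}$ be the
weights whose product is $\theta_P$. The polynomial $q_0=\inner{\theta,c}$ is
multilinear in the weights. Define $q_i=\partial q_{i-1}/\partial w_i$, so that
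$q_{L+1}=c_P$. We have $q_{i-1}=w_iq_i+r_i$, where neither $q_i$ nor $r_i$
depends on $w_i$. Conditioning on the other weights gives
$\Pr(|q_{i-1}|<t|q_i|)\le2\rho t$. As $|c_P|\ge1$,
\[
\Pr\big(|\inner{\theta,c}|<t^{L+1}\big)\le2\rho(L+1)t\,.
\]
At most $(3j)^N$ integer vectors have $\|c\|_\infty=j$. For these take
$t_j=\delta/(8\rho(L+1)j^2(3j)^N)$. The total failure probability is at most
$\sum_j\delta/(4j^2)\le\delta/2$, and $t_j^{L+1}\ge(2j)^{-K}$ for $K$ as stated.
Finally, there are at most $(L+1)N$ weights. By Markov's inequality all are at
most $2^K$ in magnitude, except with probability $\delta/2$.
\end{proof}

For the rest of this section fix a $K$-generic network. Let
$x_1,\ldots,x_k\in\cx_b$, with $k\ge0$, be inputs for which the matrix
$\Phi=[\phi(x_1),\ldots,\phi(x_k)]$ has linearly independent columns. We call
them a {\em basis}. If $\phi(x)$ is in the column span, we let $v(x)\in\rats^k$
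be the solution of $\Phi v=\phi(x)$. By Cramer's rule, the entries of $v(x)$ are
fractions with a common denominator, and all numerators and the denominator have
magnitude at most $D=(2^bN)^N$.

\begin{lemma}[De-duplication]\label{lem:dedup}
There is $p_0=\poly(N,b,K)$ with the following property. Given $p$-bit labels of
the basis and of $x\in\cx_b$, with $p\ge p_0$, one can decide in polynomial time
whether $\phi(x)$ is in the span of $\Phi$, and if so compute $v(x)$.
\end{lemma}
\begin{proof}
Put $x_{k+1}=x$, and apply Theorem~\ref{thm:lll} to the lattice
\[
\Big\{\Big(c,\;2^p\sum_{i=1}^{k+1}c_iy_i\Big):c\in\ints^{k+1}\Big\}\,.
\]
If $\phi(x)$ is in the span, there is a nonzero integer $c$ with
$\|c\|_\infty\le D$ and $\sum_ic_i\phi(x_i)=0$. Then $\sum_ic_if(x_i)=0$, so the
corresponding lattice vector has norm at most $2(N+1)D$. The vector found
therefore has norm at most $D_1=2^{N+1}(N+1)D$.

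Conversely, take any nonzero lattice vector of norm at most $D_1$, and let
$c'=\sum_ic_i\phi(x_i)\in\ints^N$. Then
\[
\|c'\|_\infty\le2^b(N+1)D_1,\qquad
|\inner{\theta,c'}|=\Big|\sum_ic_if(x_i)\Big|\le2^{-p}(N+2)D_1\,.
\]
Choose $p_0$ so that $2^{p_0}>(N+2)D_1(2^{b+1}(N+1)D_1)^K$. Genericity forces
$c'=0$. Since the columns of $\Phi$ are independent, $c_{k+1}\ne0$ and
$v(x)=-(c_1,\ldots,c_k)/c_{k+1}$. Thus it suffices to test whether the vector
found has norm at most $D_1$.
\end{proof}

When $L=1$, the hidden neurons are linear functions of $v(x)$
by~\eqref{eq:neuron}. In a deeper network an early neuron enters $\phi(x)$ only
after multiplication by later gates. The next lemma removes these gates.

\begin{lemma}[Splicing]\label{lem:splice}
For every hidden neuron $u$ there is a tensor $T_u$, with entries of magnitude
at most $N^2D2^{KL+2b}$, such that for every live $x\in\cx_b$ with $\phi(x)$ in
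the span of $\Phi$,
\[
a_u(x)=\big\langle T_u,\;v(x)^{\otimes3}/\|v(x)\|^2\big\rangle\,.
\]
\end{lemma}
\begin{proof}
Let $u$ be in layer $l$. For a path $Q$ ending at $u$ and a full path $P$, let
$Q\circ P=(Q_0,\ldots,Q_l,P_{l+1},\ldots,P_L)$. If $\phi_P\ne0$ then all gates
of $P$ equal one. Hence $\phi_P\phi_Q=\phi_P\phi_{Q\circ P}$ always holds, and
by~\eqref{eq:neuron},
\[
\phi_P\,a_u=\sum_Q\omega_Q\,\phi_P\,\phi_{Q\circ P}\,.
\]
Inverting a nonsingular $k\times k$ submatrix gives a left inverse $J$ of $\Phi$
with entries at most $D$ in magnitude. Since $v=J\phi$ and $\phi=\Phi v$,
\[
\|v\|^2a_u=\sum_{i,P}v_iJ_{iP}\,\phi_P\,a_u
=\sum_{i,P,Q}J_{iP}\,\omega_Q\;v_i\,(\Phi v)_P\,(\Phi v)_{Q\circ P}\,.
\]
The right side is a cubic form in $v$ whose coefficients do not depend on $x$
and obey the stated bound. Also, $v\ne0$ because $x$ is live.
\end{proof}

\section{Learning from hints}\label{sec:hints}
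Suppose that after each prediction the learner sees the hidden neurons in an
unknown and possibly redundant basis. Formally, let $\cx$ be a set of inputs and
let $A\ge2$ be an integer. A map $\xi:\cx\to\rats^m$, with coordinates indexed
from $0$, is an {\em $A$-bounded hint} if the following hold for all $x\in\cx$.
\begin{enumerate}
\item $\xi_0(x)=1$, $\xi_j(x)=x_j$ for $j\in[d]$, and $\|\xi(x)\|\le A$.
\item For each hidden neuron, $a_u(x)=\inner{\alpha_u,\xi(x)}$, where $\alpha_u$
is a fixed vector with $\|\alpha_u\|\le A$.
\item For each hidden neuron, $1/A\le|z_u(x)|\le A$. The widths
$n_0,\ldots,n_L$ and the norms of all rows of the weight matrices are at most
$A$.
\end{enumerate}
Let $\beta$ satisfy $f(x)=\inner{\beta,\xi(x)}$ on $\cx$. The learner is given a
rational $\tilde\beta$ with $\|\tilde\beta-\beta\|\le\eta/(8A)$. It knows
neither the weights nor the vectors $\alpha_u$.

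\begin{theorem}[Learning with hints]\label{thm:hints}
Suppose that after predicting on $x\in\cx$ the learner receives $\xi(x)$ and a
label within $\eta/8$ of $f(x)$. There is a learner that makes at most
$\poly(m,L,\log(A/\eta))$ $\eta$-mistakes, and changes its state only on
mistakes. Its time per round is polynomial in these parameters and in the bit
lengths of $\eta$, $\tilde\beta$ and the examples.
\end{theorem}

\begin{example}[One neuron]
Let $a=\max(z,0)$ with $z=\inner{w,x}$. All examples satisfy the quadratic
equation $a(a-z)=0$. Given $x$, it leaves two candidates for $a$, and the
correct one is the larger. A linear change of coordinates maps quadratic
equations to quadratic equations, and linear objectives to linear objectives. So
we can impose {\em every} quadratic equation that the past hints satisfy, and
learn which direction to maximize.
\end{example}

The learner stores past hints $\xi^1,\ldots,\xi^r$ whose matrices
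$\xi^i(\xi^i)^\top$ are linearly independent. Define
\[
\cc=\Big\{M=\sum_{i=1}^r\lambda_i\,\xi^i(\xi^i)^\top:\;
\lambda\in\reals^r,\ \sum_i\lambda_i=1,\ M\succeq0,\ \mathrm{tr}\,M\le A^2\Big\}\,.
\]
The coefficients $\lambda_i$ may be negative. For $M\in\cc$ we have $M_{00}=1$.
We denote column $0$ of $M$ by $\mu(M)=\sum_i\lambda_i\xi^i$, and note that
$\|\mu(M)\|^2\le M_{00}\,\mathrm{tr}\,M\le A^2$. We also let
\[
\dev_x(M)=\sum_{j=1}^d\big(M_{jj}-2x_jM_{0j}+x_j^2\big),\qquad
\Gamma=4A^5,\qquad\Lambda=32A^3\Gamma^{2L}/\eta^2\,.
\]
The theorem rests on the following lemma. It provides one objective that
evaluates the network at all inputs.

\begin{lemma}\label{lem:key}
Let $c^\star=\frac{12A^2}{\eta}\sum_{l=1}^L\Gamma^{L-l}\sum_{u\text{ in layer }l}\alpha_u$.
For every $x\in\cx$ and $M\in\cc$,
\[
\frac4\eta\,\big|\inner{\beta,\mu(M)}-f(x)\big|\le
\inner{c^\star,\xi(x)-\mu(M)}+\Lambda\,\dev_x(M)+1\,.
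\]
\end{lemma}
\begin{proof}
Regard the inputs as the neurons of layer $0$, with $\alpha_j$ the $j$th
coordinate vector. Let $e$ be column $0$ of $M^{1/2}$, so that $\|e\|=1$. For
each neuron define
\[
H_u=M^{1/2}\alpha_u,\qquad\Delta_u=H_u-a_u(x)\,e,\qquad
\gamma_u=-\inner{e,\Delta_u}=\inner{\alpha_u,\xi(x)-\mu(M)}\,.
\]
Let $E_l=\sum_u(\|\Delta_u\|^2+|\gamma_u|)$ and $G_l=\sum_u\gamma_u$, where both
sums are over layer $l$.

Fix $u$ in layer $l\ge1$, with incoming weights $w_{u'}$. Abbreviate $a=a_u(x)$
and $z=z_u(x)$, and let
\[
Z=\sum_{u'}w_{u'}H_{u'},\qquad\zeta=Z-ze=\sum_{u'}w_{u'}\Delta_{u'}\,.
\]
Every stored example satisfies $a_u(a_u-z_u)=0$. That is, the linear equation
$\alpha_u^\top X(\alpha_u-\sum_{u'}w_{u'}\alpha_{u'})=0$ holds for each
$X=\xi^i(\xi^i)^\top$. It therefore holds for $X=M$, which means that
$\inner{H_u,H_u-Z}=0$. Substitute $H_u=ae+\Delta_u$ and $Z=ze+\zeta$. Using
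$a(a-z)=0$ and $2a-z=|z|$, we get
\[
\|\Delta_u\|^2=|z|\,\gamma_u+a\inner{e,\zeta}+\inner{\Delta_u,\zeta}\,.
\]
Now $0\le a\le|z|$ and
$\inner{\Delta_u,\zeta}\le(\|\Delta_u\|^2+\|\zeta\|^2)/2$. Hence
\[
\|\Delta_u\|^2\le2|z|(\gamma_u+s),\qquad\text{where }\;
s=|\inner{e,\zeta}|+\frac{\|\zeta\|^2}{2|z|}\,.
\]
In particular $\gamma_u+s\ge0$, so $|\gamma_u|\le(\gamma_u+s)+s$. It follows
that
\[
\|\Delta_u\|^2+|\gamma_u|\le3A(\gamma_u+s)+s\le3A\gamma_u+4As\,.
\]
Since $\|w\|\le A$ and $|z|\ge1/A$, we have
$s\le A\sum_{u'}|\gamma_{u'}|+\frac{A^3}2\sum_{u'}\|\Delta_{u'}\|^2\le A^3E_{l-1}$.
Summing over the at most $A$ neurons of the layer gives
$E_l\le3AG_l+\Gamma E_{l-1}$. Thus
\begin{equation}\label{eq:unroll}
E_L\le3A\sum_{l=1}^L\Gamma^{L-l}G_l+\Gamma^LE_0\,.
\end{equation}

At the input layer, $\sum_j\|\Delta_j\|^2=\dev_x(M)$. For
$\tau=\eta/(4A^2\Gamma^L)$ we have
$|\gamma_j|\le\|\Delta_j\|\le\tau+\|\Delta_j\|^2/\tau$, and so
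$E_0\le A\tau+(2/\tau)\dev_x(M)$. At the output, $\beta$ and
$\sum_uW^{L+1}_u\alpha_u$ have the same inner product with every stored hint,
and hence with $\mu(M)$. Therefore
\[
\big|\inner{\beta,\mu(M)}-f(x)\big|
=\Big|\sum_{u\text{ in layer }L}W^{L+1}_u\gamma_u\Big|\le AE_L\,.
\]
Insert \eqref{eq:unroll} and the bound on $E_0$, and multiply by $4/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hints}]
The learner runs the procedure of Theorem~\ref{thm:ell}(2) with
$R=12LA^4\Gamma^L/\eta$. Note that $\|c^\star\|\le R$ and $R\ge2A$. Let $c$ be
the current proposal. If no hint is stored, the learner predicts $0$. Otherwise
it finds $M\in\cc$ that maximizes
\begin{equation}\label{eq:sdp}
\inner{c,\mu(M)}-\Lambda\,\dev_x(M)
\end{equation}
to within $1$, and predicts $\hat y=\inner{\tilde\beta,\mu(M)}$. This uses $x$
but not $\xi(x)$.

Theorem~\ref{thm:ell}(1) applies to $\cc$ in the coordinates
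$\lambda_1,\ldots,\lambda_{r-1}$, the case $r=1$ being trivial. Indeed, $\cc$
contains the probability simplex, which gives an inner ball. The entries of $M$
are bounded by $A^2$ and determine $\lambda$ through a rational linear system,
which gives an outer ball of polynomial bit length. Separation from the
semidefinite cone is done by symmetric Gaussian elimination.

On a mistake, let $\xi=\xi(x)$. If $\xi\xi^\top$ is outside the span of the
stored matrices, the learner stores $\xi$. This happens at most $m^2$ times.
Otherwise $\xi\xi^\top\in\cc$, and its value in \eqref{eq:sdp} is
$\inner{c,\xi}$. With $g=\xi-\mu(M)$, near-optimality of $M$ gives
\[
\inner{c,g}+\Lambda\,\dev_x(M)\le1\,.
\]
The label and $\tilde\beta$ each contribute an error of at most $\eta/8$, so the
mistake implies $|\inner{\beta,\mu(M)}-f(x)|>3\eta/4$. By Lemma~\ref{lem:key},
\[
\inner{c^\star,g}+\Lambda\,\dev_x(M)>2\,.
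\]
Hence $\inner{c^\star-c,g}>1$. As $\|g\|\le2A$, the ball of radius $1/R$ around
$c^\star$ lies in $\{c':\inner{c'-c,g}\ge0\}$. The learner passes $g$ to the
procedure. The vector $c^\star$ does not depend on the stored hints, so there
are at most $\poly(m,\log R)$ such rounds in total.
\end{proof}

\section{Learning generic and random networks}\label{sec:main}
Sec.~\ref{sec:paths} lets the learner produce its own hints. Given a basis and
an input whose feature vector is in its span, define
\begin{equation}\label{eq:hint}
\xi(x)=\big(1,\;x,\;v(x),\;v(x)^{\otimes3}/\|v(x)\|^2\big)\,,
\end{equation}
where the last block is zero if $v(x)=0$. Let $\tilde\beta$ hold the labels of
the basis in the third block, and zeros elsewhere. Algorithm~\ref{alg} starts
with an empty basis. Its {\em inner learner} is that of Theorem~\ref{thm:hints}.

\begin{algorithm}[ht]
\caption{One round on input $x$}\label{alg}
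\begin{algorithmic}
\STATE If $x=0$, predict $0$ and end the round
\STATE Predict $\hat y$ with the inner learner and receive the label $y$
\IF{$|\hat y-y|>\eta$}
\STATE Test whether $\phi(x)$ is in the span of the basis (Lemma~\ref{lem:dedup})
\IF{it is not}
\STATE Add $x$ to the basis and restart the inner learner
\ELSIF{$v(x)\ne0$ or $L=1$}
\STATE Update the inner learner with $y$ and the hint \eqref{eq:hint}
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mistake bound]\label{thm:main}
Let $\eta$ be a power of two. There are $p,B\le\poly(N,L,b,K,\log(1/\eta))$ such
that the following holds for every $K$-generic network and every sequence of
inputs in $\cx_b$ with $p$-bit labels. Algorithm~\ref{alg} takes time at most
$B$ per round and makes at most $B$ $\eta$-mistakes on live inputs. If $L=1$, it
makes at most $B$ $\eta$-mistakes in total.
\end{theorem}

By Lemma~\ref{lem:generic}, the theorem applies to any network with polynomially
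bounded weights once each weight receives independent Gaussian noise, even of
exponentially small variance. The inputs may depend on the perturbed weights.

\begin{proof}
Call $x$ {\em good} if it is live, or if $L=1$ and $x\ne0$. The basis grows at
most $N$ times. Fix a period during which it does not change, and let $\cx$ be
the set of good $x\in\cx_b$ with $\phi(x)$ in its span. We claim that
\eqref{eq:hint} is an $A$-bounded hint on $\cx$, for an explicit $A$ with
$\log A=\poly(N,L,b,K)$.

The dimension is at most $4N^3$. The bounds on the norm and the bit length
follow from those on $v(x)$. The second condition is Lemma~\ref{lem:splice} when
$L\ge2$, and follows from \eqref{eq:neuron} and $\phi=\Phi v$ when $L=1$. For
the third, the bounds on widths and weights are immediate. Let $Q^-$ be the path
$Q$ without its last neuron. Then
\[
z_u(x)=\sum_{Q\text{ ending at }u}\omega_Q\,\phi_{Q^-}(x)\,,
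\]
so $|z_u(x)|\le N2^{KL+b}$. Since $x$ is good, the integers $\phi_{Q^-}(x)$ are
not all zero. Fix a route from $u$ to the output, and let $\omega$ be the
product of its weights. Then $\omega z_u(x)=\inner{\theta,c}$ for a nonzero
$c\in\ints^N$ with $\|c\|_\infty\le2^b$. As $|\omega|\le2^{KL}$, genericity
gives $|z_u(x)|\ge2^{-K(b+1+L)}$. This proves the claim.

On $\cx$ we have $f(x)=\sum_iv_i(x)f(x_i)$, so we may take $\beta$ to be
$\tilde\beta$ with exact labels. Choose $p\ge p_0$ with
$\sqrt N2^{-p}\le\eta/(8A)$. Theorem~\ref{thm:hints} now bounds the number of
mistakes on $\cx$ during the period. A mistake on any other good input ends the
period, and the remaining rounds leave the state unchanged. There are at most
$N+1$ periods. The time needed to solve \eqref{eq:sdp} is polynomial for every
$x\in\cx_b$, whether or not $x\in\cx$.
\end{proof}

In a random network a fixed input is live with high probability. This yields our
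answer to the question of~\cite{DSV23a}. Below, probabilities and expectations
are over the network, the sample, the algorithm's coins and a fresh $x\sim\cd$.

\begin{corollary}[Learning random networks]\label{cor:pac}
Let $\cd$ be any distribution on rational vectors of bit length at most $b$ and
norm at most $\sqrt d$, and let $f$ be a random network. There are algorithms
with the following guarantees. Each reads polynomially many bits of each label
and returns a polynomial-time computable hypothesis $h$.
\begin{enumerate}
\item In time $\poly(N,L,b,1/\epsilon,\log(1/\eta))$, one can ensure
\[
\Pr\big(|h(x)-f(x)|>\eta\big)\le\epsilon+\sum_{l=1}^L2^{-n_l}\,.
\]
The sum can be omitted when $L=1$.
\item Suppose that $L=1$, or that $n_l\ge\log(8L/\epsilon^2)$ for all
$l\in[L]$. In time $\poly(N,L,b,1/\epsilon)$, one can ensure
$\E|h(x)-f(x)|\le\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
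Since $f$ is positively homogeneous, we may clear denominators and assume that
the inputs lie in $\cx_b$. This costs $b+1$ more bits per label, and scaling the
predictions back only reduces their error. Apply Lemma~\ref{lem:generic} with
$\rho=2N$ and $\delta=\epsilon/2$. Run Algorithm~\ref{alg} on
$\lceil2B/\epsilon\rceil$ independent examples, with accuracy parameter a power
of two in $[\eta/4,\eta/2]$. Return the prediction rule of a uniformly random
round. A time limit on each round handles networks that are not generic.

For a generic network, the expected number of mistakes on good inputs is at most
$B$. So the probability that $x$ is good and $|h(x)-f(x)|>\eta$ is at most
$\epsilon/2$. The input $0$ is predicted exactly. For fixed $x\ne0$, conditioned
on any value $a^{l-1}\ne0$, the gates of layer $l$ are independent fair bits.
Thus $x$ fails to be live with probability at most $\sum_l2^{-n_l}$. This proves
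the first part.

For the second, apply the first with $\epsilon^2/8$ in place of $\epsilon$ and
with $\eta=\epsilon/4$. The failure probability is at most $\epsilon^2/4$. Clip
$h$ to $[-1/\epsilon,1/\epsilon]$, and let $\bar f$ be $f$ clipped in the same
way. Since $|f-\bar f|\le\epsilon f^2/4$ and $\E f(x)^2\le1$,
\[
\E|h-f|\le\E|h-\bar f|+\frac\epsilon4
\le\frac\epsilon4+\frac2\epsilon\cdot\frac{\epsilon^2}4+\frac\epsilon4=\epsilon\,.
\qedhere
\]
\end{proof}

\begin{example}[Boolean inputs]
Let $\cd$ be any distribution on $\{\pm1\}^d$. A random network with one hidden
layer of $n_1$ neurons is learned in time $\poly(d,n_1,1/\epsilon)$. This
includes the case $n_1=2$ singled out in~\cite{DSV23a}.
\end{example}

\section{Networks of arbitrary depth}\label{sec:deep}
The number of paths grows exponentially with depth. The scheme of~\cite{DFGS17}
avoids this cost because the expected number of factors in a feature, which is
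called there the complexity of the skeleton, is one for ReLU. Their kernel
describes infinitely wide networks. We show that the same bound holds at every
width, with the Hermite degree in place of the number of factors. The symmetry
argument is the one used to compute moments of gradients at
initialization~\cite{Hanin18}.

\begin{theorem}\label{thm:ptas}
For every architecture and every $k$, one can assign to the weights $W$ a
polynomial $q_W$ of degree at most $k$ so that, for a random network,
\[
\E_W\big(f(x)-q_W(x)\big)^2\le\frac1{k+1}\qquad\text{whenever }\|x\|=\sqrt d\,.
\]
Consequently, under any distribution on this sphere, polynomial regression
achieves $\E|h(x)-f(x)|\le\epsilon$ in time $(d+1)^{O(1/\epsilon^2)}$.
\end{theorem}
\begin{proof}
Write $f(x)=F(W^1x)$, where $F:\reals^{n_1}\to\reals$ depends only on the later
layers. Let $F=\sum_jF_j$ be its decomposition by Hermite degree under the
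standard Gaussian measure, and let $\pi_j=\E_W\|F_j\|_{L^2}^2$. Let $z^1$ and
$\tilde z^1$ be standard Gaussian vectors with correlation $\rho<1$ in each
coordinate. Feed both to $F$, and let $s_l=\E(z^l_u-\tilde z^l_u)^2$, which does
not depend on $u$. With $t_+=\max(t,0)$, all reals $t,t'$ satisfy
\[
(t_+-t'_+)^2+\big((-t)_+-(-t')_+\big)^2\le(t-t')^2\,.
\]
The pair $(z^l_u,\tilde z^l_u)$ has the same law as its negation. Hence
$\E(a^l_u-\tilde a^l_u)^2\le s_l/2$, and so $s_{l+1}\le s_l$. Therefore
\[
2\sum_j\pi_j(1-\rho^j)=\E\big(F(z^1)-F(\tilde z^1)\big)^2\le s_1=2(1-\rho)\,.
\]
Dividing by $2(1-\rho)$ and letting $\rho\uparrow1$ gives $\sum_jj\pi_j\le1$.
Set $q_W(x)=\sum_{j\le k}F_j(W^1x)$. On the sphere, $W^1x$ is a standard
Gaussian vector independent of $F$. The squared error is thus
$\sum_{j>k}\pi_j\le1/(k+1)$.

To learn, take $k=\lceil16/\epsilon^2\rceil$, and minimize the empirical
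absolute error over polynomials of degree at most $k$ by linear programming. Let
$h$ be the minimizer clipped to $[-1/\epsilon,1/\epsilon]$, and let $\bar f$ be
as before. Clipping is a contraction, so the empirical mean of $|h-\bar f|$ is
at most that of $|q_W-f|$, whose expectation is at most $\epsilon/4$. The
clipped polynomials have pseudo-dimension at most $(d+1)^k$. By uniform
convergence~\cite{AB99}, $(d+1)^k\poly(1/\epsilon)$ examples make the expected
gap between empirical and true error at most $\epsilon/2$. Finally,
$\E|f-\bar f|\le\epsilon/4$.
\end{proof}

\begin{remark}[Other activations]
For a $\kappa$-Lipschitz activation and weights of variance $1/n_{l-1}$, the
same proof gives $s_{l+1}\le\kappa^2s_l$, and hence squared error at most
$\kappa^{2L}/(k+1)$. Moreover, $\E f(x)^2$ is bounded in terms of $L$ and the
activation, so the clipping level changes only by a constant factor. At every
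constant depth the running time is again $(d+1)^{O(1/\epsilon^2)}$, with no
condition on the widths.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AHSS17} A.~Andoni, D.~Hsu, K.~Shi, and X.~Sun. Correspondence retrieval. In \emph{COLT}, 2017.
\bibitem{AB99} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{ATV21} P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In \emph{NeurIPS}, 2021.
\bibitem{CKM21} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. In \emph{FOCS}, 2021.
\bibitem{CHMBL15} A.~Choromanska, M.~Henaff, M.~Mathieu, G.~Ben Arous, and Y.~LeCun. The loss surfaces of multilayer networks. In \emph{AISTATS}, 2015.
\bibitem{CP17} D.~Cifuentes and P.~Parrilo. Sampling algebraic varieties for sum of squares programs. \emph{SIAM Journal on Optimization}, 2017.
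\bibitem{Collins02} M.~Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In \emph{EMNLP}, 2002.
\bibitem{DFGS17} A.~Daniely, R.~Frostig, V.~Gupta, and Y.~Singer. Random features for compositional kernels. \emph{arXiv:1703.07872}, 2017.
\bibitem{DSV23a} A.~Daniely, N.~Srebro, and G.~Vardi. Most neural networks are almost learnable. In \emph{NeurIPS}, 2023.
\bibitem{DSV23b} A.~Daniely, N.~Srebro, and G.~Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. In \emph{NeurIPS}, 2023.
\bibitem{DV20} A.~Daniely and G.~Vardi. Hardness of learning neural networks with natural weights. In \emph{NeurIPS}, 2020.
\bibitem{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. \emph{arXiv:2610.32940}, 2026.
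\bibitem{GKZ21} D.~Gamarnik, E.~K{\i}z{\i}lda\u{g}, and I.~Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. \emph{IEEE Transactions on Information Theory}, 2021.
\bibitem{GPT10} J.~Gouveia, P.~Parrilo, and R.~Thomas. Theta bodies for polynomial ideals. \emph{SIAM Journal on Optimization}, 2010.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Hanin18} B.~Hanin. Which neural net architectures give rise to exploding and vanishing gradients? In \emph{NeurIPS}, 2018.
\bibitem{LLL82} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 1982.
\bibitem{MT94} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}. MIT Press, 1994.
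\bibitem{RSL18} A.~Raghunathan, J.~Steinhardt, and P.~Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In \emph{NeurIPS}, 2018.
\bibitem{SZB21} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.
\bibitem{YS19} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.
\end{thebibliography}
\end{document}
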